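# A Sharp Smoothing Threshold for ADMM on Nonsmooth Composite Problems under Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ADMM on the Stiefel manifold for objectives made of a smooth term, a Lipschitz concave term and a Lipschitz weakly convex term. The projection variant of OADMM (Yuan, 2024), taken without extrapolation, uses a polynomially growing penalty $\beta_t$, a proximal parameter $\theta\ge1$, a dual step $\sigma$ and a Moreau smoothing parameter $\tau/\beta_t$. For $1\le\sigma\le2-1/(2\theta)$, we prove that its dimension-free worst-case complexity is polynomial **if and only if**
$$\sigma\tau(1+2\theta\tau)\ge2 .$$
Strictly above this threshold, $\mathcal O(\epsilon^{-3})$ iterations suffice when $\beta_t\asymp t^{1/3}$. Below it, the worst-case number of iterations needed to come within $\epsilon$ of an $\epsilon$-stationary point is $\exp(\Theta(1/\epsilon))$. Classical unsmoothed ADMM with identity coupling has the same exponential complexity, even when both subproblems are solved globally. The hard instances are piecewise linear functions on a sphere of dimension $\mathcal O(1/\epsilon)$.

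**Keywords:** Orthogonality Constraints; Difference-of-Convex Optimization; ADMM; Moreau Envelope; Lower Bounds

## 1 Introduction

We consider the problem
$$\min_{X\in\mathbb R^{n\times r}}\ F(X)\triangleq f(X)-g(X)+h(\mathcal AX),\qquad s.t.\ X\in\mathcal M\triangleq\{X:X^{\mathsf T}X=I_r\},\tag{1}$$
where $\mathcal A:\mathbb R^{n\times r}\to\mathbb R^m$ is linear with norm $\bar A>0$. The assumptions are those of Yuan (2024).

- (A-i) $f$ is $L_f$-smooth, and $\|\nabla f\|\le C_f$ on $\mathcal M$.
- (A-ii) $g$ is convex and $C_g$-Lipschitz.
- (A-iii) $h$ is $W_h$-weakly convex and $C_h$-Lipschitz.
- (A-iv) The proximal map of $h$ is available.

A typical instance is sparse PCA whose penalty is the $\ell_1$ norm minus the largest-$k$ norm.

Classical ADMM has no general descent property on Problem (1), because neither block is smooth. OADMM restores one by replacing $h$ with its Moreau envelope of parameter $\tau/\beta_t$, and Yuan (2024) proves an $\mathcal O(\epsilon^{-3})$ bound for $\tau\ge4/(2-\sigma)$. This leaves open whether the algorithm needs the smoothing, or only its analysis does. We show that the algorithm needs it, and we determine how much.

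### 1.1 Related Work

▶ **ADMM under Orthogonality Constraints.** SOC (Lai & Osher, 2014) and MADMM (Kovnatsky et al., 2016) were introduced without complexity bounds. Smoothing gave $\mathcal O(\epsilon^{-4})$ for RADMM (Li et al., 2022) and then $\mathcal O(\epsilon^{-3})$ for OADMM. Later work removes the smoothing when $g=0$. Deng et al. (2025) obtain $\mathcal O(\epsilon^{-3})$ by damping the dual step. Si et al. (2026) obtain $\mathcal O(\epsilon^{-2})$ under a normal compatibility condition. Lin et al. (2026) obtain $\mathcal O(\epsilon^{-2})$ for the standard dual update under a subtransversality condition, and show that fixed-penalty ADMM can fail to converge without it.

▶ **Tight Parameter Ranges.** Themelis & Patrinos (2020) give tight penalty conditions for exact nonconvex ADMM when one block is smooth. Goujaud et al. (2023) use cycles to rule out convergence of first-order methods. Here the cycles have diameter $\mathcal O(1/\beta_t)$, so a cycle alone does not keep the iterates away from stationary points. We make the oscillation drive a long drift.

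▶ **Nonsmooth Concave Terms.** For weakly convex objectives, the subgradient method approaches nearly stationary points at a polynomial rate (Davis & Drusvyatskiy, 2019). The term $-g$ destroys weak convexity. Difference-of-convex problems still admit polynomial algorithms (Kong & Lewis, 2022), so our lower bound concerns ADMM and not the problem class.

**Contributions.** Put
$$\Gamma\triangleq\tfrac12\,\sigma\tau(1+2\theta\tau).$$
We treat the projection variant of OADMM without extrapolation, and exact MADMM with $\mathcal A=I$.

***(i)*** With growing penalties, both methods approach approximate stationarity at the rate $\mathcal O(1/\log T)$. This needs no smoothing, damping or error bound (Theorem 4.3). To our knowledge, no rate was known for either unsmoothed method when $g\neq0$.

***(ii)*** If $\Gamma\ge1$ and $\sigma\le2-1/(2\theta)$, the rate of OADMM is polynomial (Theorem 4.6).

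***(iii)*** If $\Gamma<1$, which includes MADMM, the rate $1/\log T$ is attained in dimension $\mathcal O(\log T)$. On the same instances, the KKT residual at the algorithm's own multipliers stays above a constant (Theorem 5.5).

For $\theta=\sigma=1$, the threshold is $\tau=(\sqrt{17}-1)/4\approx0.78$.

**Table 1.** ADMM-type methods for Problem (1). The last three rows use the measure Res of Definition 2.1.

| Method | $g$ | Condition | Complexity |
|---|---|---|---|
| RADMM (Li et al., 2022) | $0$ | smoothing | $\mathcal O(\epsilon^{-4})$ |
| Deng et al. (2025) | $0$ | damped dual step | $\mathcal O(\epsilon^{-3})$ |
| Si et al. (2026); Lin et al. (2026) | $0$ | additional regularity | $\mathcal O(\epsilon^{-2})$ |
| OADMM (Yuan, 2024) | convex | $\tau\ge4/(2-\sigma)$ | $\mathcal O(\epsilon^{-3})$ |
| OADMM [this paper] | convex | $\Gamma>1$, $\sigma\le2-\frac1{2\theta}$ | $\mathcal O(\epsilon^{-3})$ |
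| OADMM [this paper] | convex | $\Gamma=1$, $\sigma\le2-\frac1{2\theta}$ | $\mathcal O(\epsilon^{-5})$ |
| OADMM [this paper] | convex | $\Gamma<1$ | $\exp(\Theta(1/\epsilon))$ |
| MADMM [this paper] | convex | $\mathcal A=I$ | $\exp(\Theta(1/\epsilon))$ |

## 2 Technical Preliminaries

**Notations.** Norms of vectors and matrices are Euclidean or Frobenius, and $\mathbb C^d$ is identified with $\mathbb R^{2d}$. The letters $c,C$ denote positive constants that may change from line to line.

The projection onto the tangent space at $X\in\mathcal M$ is $P_X\Delta=\Delta-\frac12X(X^{\mathsf T}\Delta+\Delta^{\mathsf T}X)$. Normal vectors at $X$ have the form $N=X\Sigma$ with $\Sigma$ symmetric. For $X,X'\in\mathcal M$ and such an $N$,
$$\|P_X\Delta-P_{X'}\Delta\|\le2\|X-X'\|\|\Delta\|,\qquad|\langle N,X'-X\rangle|\le\tfrac12\|N\|\|X'-X\|^2.\tag{2}$$
The first bound follows from the formula for $P_X$. The second holds because the symmetric part of $X^{\mathsf T}(X'-X)$ is $-\frac12(X'-X)^{\mathsf T}(X'-X)$.

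**Definition 2.1.** For $X\in\mathcal M$, let
$$\mathrm{Crit}(X,y,z)\triangleq\|\mathcal AX-y\|+\mathrm{dist}(z,\partial h(y))+\min_{V\in\partial g(X)}\|P_X(\nabla f(X)-V+\mathcal A^{\mathsf T}z)\|,$$
$$\mathrm{Res}(X)\triangleq\inf_{X'\in\mathcal M,\,y,\,z}\big\{\|X-X'\|+\mathrm{Crit}(X',y,z)\big\}.$$

**Remark 2.2.** Crit is the KKT residual used by Yuan (2024). Res asks only that $X$ be near a point with a small residual, for any choice of multiplier. Since $\mathrm{Res}(X)\le\mathrm{Crit}(X,y,z)$, lower bounds on Res are the stronger ones.

## 3 The OADMM and MADMM Algorithms

> **Algorithm 1.** Choose $X_0\in\mathcal M$, $y_0$, $z_0$, $\theta\ge1$, $\sigma\in[1,2)$, $\tau\ge0$, $p\in(0,1)$, $\xi\ge0$ and $\beta_0\ge\max\{1,2(1+\tau)W_h\}$. For $t=0,1,\dots$, set $\beta_t=\beta_0(1+\xi t^p)$ and perform the following steps.
>
> **S1, OADMM.** Set $\eta_t=1/(\theta(\beta_t\bar A^2+L_f))$, pick $V_t\in\partial g(X_t)$, and take
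> $$X_{t+1}\in\mathrm{Proj}_{\mathcal M}\big(X_t-\eta_t[\nabla f(X_t)-V_t+\mathcal A^{\mathsf T}(z_t+\beta_t(\mathcal AX_t-y_t))]\big).$$
> **S1, MADMM.** Here $\mathcal A=I$, $\theta=\sigma=1$, $\tau=0$ and $\eta_t=1/\beta_t$. Take
> $$X_{t+1}\in\arg\min_{X\in\mathcal M}\ f(X)-g(X)+\langle z_t,X\rangle+\tfrac{\beta_t}2\|X-y_t\|^2.$$
> **S2.** With $b=\mathcal AX_{t+1}+z_t/\beta_t$, set $\breve y_{t+1}=\mathrm{prox}_{(1+\tau)h/\beta_t}(b)$ and $y_{t+1}=(\breve y_{t+1}+\tau b)/(1+\tau)$.
>
> **S3.** Set $z_{t+1}=z_t+\sigma\beta_t(\mathcal AX_{t+1}-y_{t+1})$.

The first variant is OADMM-EP of Yuan (2024), with zero extrapolation and no lower bound on $\tau$. The second is the textbook two-block ADMM.

In Sections 3 and 4 we assume $\xi>0$. Constants there depend on the algorithm's parameters, on $r$ and $\bar A$, and on upper bounds for $L_f,C_f,C_g,C_h,W_h,\|z_0\|$. They do not depend on $n$, $m$ or the horizon $T$.

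For $t\ge1$ define $q_t\triangleq\beta_{t-1}(\mathcal AX_t-y_t)$ and $w_t\triangleq z_{t-1}+q_t$. Let $\hat X_t=X_t$ for OADMM and $\hat X_t=X_{t+1}$ for MADMM.

**Lemma 3.1.** (Proof in Appendix A) For $t\ge1$ we have:

**(a)** Steps S2 and S3 of iteration $t-1$ are equivalent to
$$z_t=z_{t-1}+\sigma q_t,\qquad\breve y_t=\mathcal AX_t-\frac{q_t+\tau w_t}{\beta_{t-1}},\qquad w_t\in\partial h(\breve y_t).\tag{3}$$

**(b)** $\|z_t\|+\|q_t\|+\|w_t\|\le C$.

**(c)** There are $V_t\in\partial g(\hat X_t)$ and a normal vector $N_t$ at $X_{t+1}$, with $\|N_t\|\le C$, such that
$$X_{t+1}=X_t-\eta_t\big[S_t-V_t+\mathcal A^{\mathsf T}(z_t-z_{t-1})+\mathcal O(1/t)\big],\qquad S_t\triangleq\nabla f(\hat X_t)+\mathcal A^{\mathsf T}w_t+N_t.\tag{4}$$

## 4 Oracle Complexity

**Notations.** Fix a large $T$. Put $t_0=\lceil T/2\rceil$ and $\eta=T^{-p}$, so that $\eta_t\asymp1/\beta_t\asymp\eta$ for $t_0\le t\le T$. Let $L=\sum_{t=t_0}^{T-1}\eta_t\asymp T^{1-p}$. For $s\in[0,L]$, let $t(s)$ be the largest $t\le T$ with $\sum_{i=t_0}^{t-1}\eta_i\le s$. Define
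$$S(s)=S_{t(s)},\qquad V(s)=V_{t(s)},\qquad U=S-V,$$
and extend these functions by zero outside $[0,L]$. Let $U_\rho(s)=\frac1\rho\int_s^{s+\rho}U$.

The first lemma turns a small average direction into approximate stationarity.

**Lemma 4.1.** (Proof in Appendix B.1)

**(a)** For $s,s'\in[0,L]$, we have $X_{t(s')}-X_{t(s)}=-\int_s^{s'}U+\mathcal O(\eta)$.

**(b)** If $\eta\le\rho\le1$ and $0\le s\le L-\rho$, then $\mathrm{Res}(X_{t(s)})\le\|U_\rho(s)\|+C\sqrt\rho$.

### 4.1 Analysis for Arbitrary Smoothing

We use the subgradient inequalities between all pairs of iterates and combine them in the frequency domain. This is in the spirit of Zames & Falb (1968) and Lessard et al. (2016). A wide hat denotes the unitary Fourier transform.

**Lemma 4.2.** (Proof in Appendix B.2) For every $\lambda>0$,
$$\int\frac{\lambda^2}{\lambda^2+\omega^2}\|\widehat U\|^2d\omega\le\int\frac{2\lambda|\omega|}{\lambda^2+\omega^2}\|\widehat U\|\|\widehat V\|\,d\omega+C\big(1+L\eta\lambda+L/\lambda\big).\tag{5}$$

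The concave term enters mainly through the frequencies $|\omega|\approx\lambda$. The energy of $V$ is $\mathcal O(L)$, and it must be shared among about $\log T$ such bands. This gives the following rate.

**Theorem 4.3.** (Proof in Appendix B.3) Let $\xi>0$. For MADMM, and for OADMM with any $\theta\ge1$, $\sigma\in[1,2)$ and $\tau\ge0$,
$$\min_{t\le T}\mathrm{Res}(X_t)\le\frac C{\log T}\qquad\text{for all }T\ge2 .$$

**Remark 4.4.** If $g=0$, the proof gives the polynomial rate $\mathcal O(T^{(p-1)/2}+T^{-p/4})$ for every $\tau\ge0$. The threshold is therefore caused by the concave term.

### 4.2 Analysis at and above the Threshold

For OADMM, define $\kappa=1-\sigma/2$ and
$$D_t=\beta_t(X_{t+1}-X_t),\quad e_t=q_{t+1}-q_t,\quad\bar q_t=\tfrac12(q_t+q_{t+1}),\quad u_t=w_{t+1}-w_t,$$
$$\tilde D_t=D_t-\frac{\mathcal A^{\mathsf T}(e_t+2\theta\tau u_t)}{2\theta\bar A^2},\qquad\mathcal E_t=\|D_t\|^2+\|\bar q_t\|^2+\|e_t\|^2 .$$

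**Lemma 4.5.** (Proof in Appendix B.4, Sufficient Decrease) Let $\Gamma\ge1$ and $\sigma\le2-1/(2\theta)$. There are constants $a>0$ and $a'\in\mathbb R$ such that
$$\Psi_t\triangleq f(X_t)-g(X_t)+h(\breve y_t)+\frac1{\beta_{t-1}}\Big[\frac\tau2\|w_t\|^2+\langle w_t,q_t\rangle-\frac{a'}2\|q_t\|^2\Big]$$
satisfies, for $t\ge1$,
$$\beta_t(\Psi_{t+1}-\Psi_t)\le-\theta\bar A^2\|\tilde D_t\|^2-\sigma(\Gamma-1)\|\bar q_t\|^2-a\|e_t\|^2+C\Big(\frac1t+\frac{\mathcal E_t}{\beta_t}\Big).\tag{6}$$

**Theorem 4.6.** (Proof in Appendix B.5) Consider OADMM with $\xi>0$ and $1\le\sigma\le2-1/(2\theta)$.

**(a)** If $\Gamma>1$, then $\frac1T\sum_{t=1}^T\mathrm{Crit}(X_t,\breve y_t,z_t)=\mathcal O(T^{(p-1)/2}+T^{-p})$. For $p=1/3$ this is $\mathcal O(T^{-1/3})$.

**(b)** If $\Gamma=1$, then $\min_{t\le T}\mathrm{Res}(X_t)=\mathcal O(T^{(p-1)/2}+T^{-p/3})$. For $p=3/5$ this is $\mathcal O(T^{-1/5})$.

## 5 Convergence Rate below the Threshold

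In this section $\Gamma<1$, $f=0$, $L_f=0$, $\mathcal A=I$ and $r=1$. We allow $\xi\ge0$ and any $\beta_0\in[1,T]$. Constants depend only on $\theta,\sigma,\tau,\xi,p$. Put $\chi=0$ for OADMM and $\chi=1$ for MADMM. Set $\beta_t=\beta_0$ for $t<0$, and $b_{kl}\triangleq1/\beta_k+1/\beta_l$.

We first prescribe the iterates and then interpolate the functions, as in Taylor et al. (2017). A *signal* consists of vectors $x_t$ ($t\ge-1$) and $z_t$ ($t\ge-2$) in a Euclidean space, together with numbers $h_t,g_t$ ($0\le t\le T$). It determines
$$\begin{gathered}q_t=\frac{z_t-z_{t-1}}\sigma,\qquad w_t=z_{t-1}+q_t,\qquad y_t=x_t-\frac{q_t}{\beta_{t-1}},\qquad\breve y_t=y_t-\frac{\tau w_t}{\beta_{t-1}},\\ v_{t+\chi}=z_t+\frac{\beta_t}{\beta_{t-1}}q_t+\theta\beta_t(x_{t+1}-x_t).\end{gathered}\tag{7}$$
Its two *gaps* at a pair $k\ne l$ in $\{0,\dots,T\}$ are
$$\mathsf H_{kl}=h_l-h_k-\langle w_k,\breve y_l-\breve y_k\rangle,\qquad\mathsf G_{kl}=g_l-g_k-\langle v_k,x_l-x_k\rangle-\frac{\chi\|v_k-v_l\|^2}{2\beta_{l-1}}.$$
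To take the orthogonal sum of signals, we concatenate their vectors and add their numbers; the gaps then add. To scale a signal by $\lambda$, we multiply its vectors by $\lambda$ and its numbers by $\lambda^2$; the gaps are then multiplied by $\lambda^2$.

**Lemma 5.1.** (Proof in Appendix C.1, Realization) Suppose that all $x_t$ are unit vectors and all gaps are positive. Define
$$h(y)=\max_{0\le k\le T}\{h_k+\langle w_k,y-\breve y_k\rangle\},\qquad g(x)=\max_{0\le k\le T}\{g_k+\langle v_k,x-x_k\rangle\}.$$
Then $\partial g(x_t)=\{v_t\}$ for $0\le t\le T$. Algorithm 1, started at $(x_0,y_0,z_0)$, has the unique trajectory $(x_t,y_t,z_t)_{t\le T}$.

We combine three signals. The first is an oscillation of size $1/\beta_t$ with positive gaps. Its construction is where the threshold appears.

**Lemma 5.2.** (Proof in Appendix C.2, Oscillation) There are constants $c_0>0$ and $t_*\in\mathbb N$ such that, for every $T\ge2$, some signal in dimension $\mathcal O(\log T)$ has the following properties.

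**(a)** $\|z_t\|+\beta_t\|x_t\|\le C$, and all gaps are at least $-C/\beta_0$.

**(b)** If $k,l\ge t_*$, both gaps are at least $c_0b_{kl}$.

**(c)** If $t\ge t_*$, then $\|z_t-v_t\|\ge c$.

The second signal rotates a distinguished coordinate in which all subgradients of $h$ vanish. It uses $\mathcal O(\log T)$ dyadic scales to separate the iterates.

**Lemma 5.3.** (Proof in Appendix C.3, Drift) For all large $T$, there are $\varepsilon\in[c/\log T,\,1/4]$ and a signal in $\mathbb C^{\mathcal O(\log T)}$ with the following properties. Let $s_0=0$ and $s_{t+1}=s_t+\varepsilon/\beta_t$.

**(a)** The first coordinates of $x_t$ and $z_t$ are $e^{is_t}$ and $0$.

**(b)** $\|x_t\|$ is independent of $t$ and at most $2$, and $\|z_t\|+\|w_t\|+\|v_t\|\le C$.

**(c)** Both gaps are at least $\varepsilon\min\{1,|s_k-s_l|\}-\frac{c_0}2b_{kl}$.

The third signal covers the first iterations, where the penalty may change quickly.

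**Lemma 5.4.** (Proof in Appendix C.4, Start-Up) There is a scalar signal with $|z_t|+\beta_t|x_t|\le C$ and nonnegative gaps. Both gaps are at least $c/\beta_0$ if $\min\{k,l\}\le t_*$, and $|z_t-v_t|\ge c$ for $0\le t\le t_*$.

**Theorem 5.5.** (Proof in Appendix C.5, Lower Bound) Consider MADMM, or OADMM with $\theta\ge1$, $\sigma\in[1,2)$ and $\Gamma<1$. Fix $\xi\ge0$ and $p\in(0,1)$. For every sufficiently large $T$ and every $\beta_0\in[1,T]$, there are an instance of Problem (1) and an initial point such that:

- $f=0$, $\mathcal A=I$, $r=1$, $n\le C\log T$ and $\|z_0\|\le1$;
- $g$ and $h$ are convex, piecewise linear and $1$-Lipschitz;
- the first $T$ iterations are uniquely determined;
- for all $0\le t\le T$,
$$\mathrm{Res}(X_t)\ge\frac c{\log T}\qquad\text{and}\qquad\inf_y\mathrm{Crit}(X_t,y,z_t)\ge c .$$

Theorems 4.3, 4.6 and 5.5 together give the main result.

**Corollary 5.6.** (Phase Transition) Fix the parameters of Algorithm 1, with $\xi>0$. Consider all instances, of any dimension, with $r=1$, $\bar A=1$, convex $h$ and $L_f,C_f,C_g,C_h,\|z_0\|\le1$. Let $\mathcal T(\epsilon)$ be the worst-case number of iterations needed to reach $\mathrm{Res}(X_t)\le\epsilon$.

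**(a)** For MADMM, and for OADMM with $\Gamma<1$, we have $\mathcal T(\epsilon)=\exp(\Theta(1/\epsilon))$ as $\epsilon\to0$.

**(b)** For OADMM with $\sigma\le2-1/(2\theta)$, $\mathcal T(\epsilon)$ is bounded by a polynomial in $1/\epsilon$ if and only if
$$\tau\ge\frac{\sqrt{1+16\theta/\sigma}-1}{4\theta}.$$

**Remark 5.7.** ***(i)*** Theorem 5.5 includes constant penalties in $[1,T]$ that are tuned to the horizon. ***(ii)*** If $\tau=0$, then $\Gamma=0$ for every $\theta$, so no fixed reduction of the primal step repairs unsmoothed OADMM. ***(iii)*** In the construction, the unconstrained $X$-update already lies on the sphere. The same trajectories therefore occur when the constraint is removed.

## 6 Conclusions

With a nonsmooth concave term, the amount of Moreau smoothing decides whether OADMM has polynomial or exponential worst-case complexity. For $\sigma\le2-1/(2\theta)$, the boundary is $\sigma\tau(1+2\theta\tau)=2$. Below it, and for classical ADMM with identity coupling, the exact dimension-free rate is $1/\log T$. We have not located the boundary for larger $\sigma$, although Theorems 4.3 and 5.5 hold there. The extrapolated and retraction-based variants are not covered.

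# Appendix

Appendices A, B and C contain the proofs for Sections 3, 4 and 5. Throughout we use $\beta_t/\beta_{t-1}=1+\mathcal O(1/t)$, with a constant depending only on $\xi$ and $p$.

## A Proofs for Section 3

### Proof of Lemma 3.1

**Part (a).** At iteration $t-1$ we have $w_t=\beta_{t-1}(b-y_t)$. The formula for $y_t$ in S2 is therefore equivalent to $\breve y_t=y_t-\tau w_t/\beta_{t-1}$, which is the second relation in (3). It gives $b-\breve y_t=(1+\tau)w_t/\beta_{t-1}$. The proximal subproblem is strongly convex, so $\breve y_t$ solves it exactly when $w_t\in\partial h(\breve y_t)$. Step S3 is the first relation in (3).

**Part (b).** We have $\|w_t\|\le C_h$ and $z_t=(1-\sigma)z_{t-1}+\sigma w_t$, with $|1-\sigma|<1$. Hence $z_t$ is bounded, and so is $q_t$.

**Part (c).** Put $B_t=z_t+\beta_t(\mathcal AX_t-y_t)$. Since $z_t=w_t+(\sigma-1)q_t$,
$$B_t=z_t+\tfrac{\beta_t}{\beta_{t-1}}q_t=w_t+(z_t-z_{t-1})+\mathcal O(1/t).$$
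It suffices to show that
$$N_t\triangleq(X_t-X_{t+1})/\eta_t-\big[\nabla f(\hat X_t)-V_t+\mathcal A^{\mathsf T}B_t\big]$$
is bounded and normal at $X_{t+1}$. The bracket is bounded by Part (b).

For OADMM, $\eta_tN_t$ is the residual of the projection in S1, so it is normal. Comparison with $X_t\in\mathcal M$ bounds $\|N_t\|$ by the norm of the bracket.

For MADMM, $X_{t+1}$ minimizes $f-g+\langle B_t,\cdot\rangle+\frac{\beta_t}2\|\cdot-X_t\|^2$ over $\mathcal M$. Comparison with $X_t$ gives $\|X_{t+1}-X_t\|\le C/\beta_t$, so $N_t$ is bounded. Take any $V_t\in\partial g(X_{t+1})$. Linearizing $g$ with $V_t$ gives a smooth majorant that is tight at $X_{t+1}$. Thus $X_{t+1}$ also minimizes this majorant, and $N_t$ is normal. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

**Part (a).** Sum (4) over consecutive indices in $[t_0,T]$. Since $z_t$ is bounded and $\eta_t$ is monotone, summation by parts gives $\sum\eta_t(z_t-z_{t-1})=\mathcal O(\eta)$. Also $\sum\eta_t/t=\mathcal O(\eta)$. The incomplete intervals at the two ends contribute $\mathcal O(\eta)$.

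**Part (b).** Let $X=X_{t(s)}$. Let $\bar w$ and $\bar V$ be the averages of $w_{t(\cdot)}$ and $V$ over $[s,s+\rho]$. For each index $t$ in this window, $X_t$ and $X_{t+1}$ are within $C\rho$ of $X$, and $\breve y_t$ is within $C\rho$ of $\mathcal AX$. By (2), $\|P_XN_t\|\le C\rho$. Hence
$$\|P_X(\nabla f(X)-\bar V+\mathcal A^{\mathsf T}\bar w)\|\le\|U_\rho(s)\|+C\rho .$$
Averaging the subgradient inequalities gives, for all $Y$ and $y$,
$$\begin{aligned}g(Y)&\ge g(X)+\langle\bar V,Y-X\rangle-C\rho,\\ h(y)&\ge h(\mathcal AX)+\langle\bar w,y-\mathcal AX\rangle-W_h\|y-\mathcal AX\|^2-C\rho .\end{aligned}$$
We now argue as in Brøndsted & Rockafellar (1965). Let $X'$ minimize $g-\langle\bar V,\cdot\rangle+\|\cdot-X\|^2$ over $\mathcal M$. Let $y'$ minimize $h-\langle\bar w,\cdot\rangle+(W_h+1)\|\cdot-\mathcal AX\|^2$.

The two inequalities give $\|X'-X\|+\|y'-\mathcal AX\|\le C\sqrt\rho$. The optimality conditions then give $\mathrm{dist}(\bar w,\partial h(y'))\le C\sqrt\rho$, and some $V'\in\partial g(X')$ with $\|P_{X'}(V'-\bar V)\|\le C\sqrt\rho$. Using (2) again,
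$$\|X-X'\|+\mathrm{Crit}(X',y',\bar w)\le\|U_\rho(s)\|+C\sqrt\rho .\qquad∎$$

### B.2 Proof of Lemma 4.2

Let $H(s)=f(X_{t(s)})+h(\mathcal AX_{t(s)})$ and $G(s)=g(X_{t(s)})$. Their oscillations on $[0,L]$ are at most $C$.

Fix $s,s'\in[0,L]$ and put $t=t(s)$. Apply the smoothness of $f$ and the convexity of $g$ at $\hat X_t$, the weak convexity of $h$ at $\breve y_t$, and (2) at $X_{t+1}$. These base points are within $\mathcal O(\eta)$ of $X_t$ or $\mathcal AX_t$. With Lemma 4.1(a), we obtain
$$\begin{aligned}H(s')&\ge H(s)-\Big\langle S(s),\int_s^{s'}U\Big\rangle-C(\eta+|s-s'|^2),\\ G(s')&\ge G(s)-\Big\langle V(s),\int_s^{s'}U\Big\rangle-C(\eta+|s-s'|^2).\end{aligned}$$
Fix $\ell>0$. Take $s'=s-\ell$ in the first line and $s'=s+\ell$ in the second, and integrate over the admissible $s$. The function values telescope to $\mathcal O(\ell)$. The remaining $s\in[0,L]$ have measure at most $\ell$, and their inner products contribute $\mathcal O(\ell^2)$. Since $L\ge1$ for large $T$,
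$$\int_{\mathbb R}\Big\langle S(s),\int_{s-\ell}^sU\Big\rangle ds-\int_{\mathbb R}\Big\langle V(s),\int_s^{s+\ell}U\Big\rangle ds\le C\big(\ell+L\eta+L\ell^2\big).$$
Multiply by $\lambda^2e^{-\lambda\ell}$ and integrate over $\ell>0$. With $(RU)(s)=\int_0^\infty\lambda e^{-\lambda\ell}U(s-\ell)\,d\ell$, this gives
$$\langle S,RU\rangle_{L^2}-\langle V,R^*U\rangle_{L^2}\le C(1+L\eta\lambda+L/\lambda).$$
As $S=U+V$, the left side equals $\langle U,RU\rangle_{L^2}+\langle V,(R-R^*)U\rangle_{L^2}$. The symbol of $R$ is $\lambda/(\lambda+i\omega)$, so Plancherel's theorem yields (5). ∎

### B.3 Proof of Theorem 4.3

Res is bounded on $\mathcal M$, so we may assume that $T$ is large. We first record how the left side of (5) is used. Since $\sin^2x/x^2\le2/(1+x^2)$, the choice $\rho=2/\lambda$ gives
$$\int\|U_\rho\|^2ds\le2\int\frac{\lambda^2}{\lambda^2+\omega^2}\|\widehat U\|^2d\omega .$$
If $\eta\le2/\lambda\le1$, Lemma 4.1(b) therefore implies
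$$\min_{t\le T}\mathrm{Res}(X_t)\le C\Big(\frac1L\int\frac{\lambda^2}{\lambda^2+\omega^2}\|\widehat U\|^2d\omega\Big)^{1/2}+\frac C{\sqrt\lambda}.\tag{8}$$

Put $J=\frac12\log(1/\eta)\ge1$ and $\lambda_a=\eta^{-3/4}e^{-a}$ for $a\in[0,J]$. For these $\lambda_a$, the last term of (5) is at most $CLT^{-c}$. Multiply (5) at $\lambda_a$ by $1+a$ and integrate over $a$. This gives
$$\int\mathcal D\|\widehat U\|^2d\omega\le\int\mathcal K\|\widehat U\|\|\widehat V\|\,d\omega+CL,\tag{9}$$
where, with $b=\log(\lambda_0/|\omega|)$,
$$\mathcal D=\int_0^J\frac{(1+a)\,da}{1+e^{2(a-b)}},\qquad\mathcal K=\int_0^J\frac{(1+a)\,da}{\cosh(a-b)}.$$

We claim that $\mathcal K^2\le576\,\mathcal D$.

Case ***(i)***: $b\le1$. Then $\mathcal K\le2e^b\int_0^\infty(1+a)e^{-a}da=4e^b$. Restricting to $a\le1$ gives $\mathcal D\ge\frac12e^{2b-2}$.

Case ***(ii)***: $b>1$. Put $b'=\min\{b,J\}\ge1$. On $[0,J]$ we have $|a-b|\ge|a-b'|$, so
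$$\mathcal K\le2\int_{\mathbb R}(1+b'+|x|)e^{-|x|}dx\le12b'.$$
Restricting to $a\le b'$ gives $\mathcal D\ge b'^2/4$. The claim follows in both cases.

Consequently $\mathcal K\|\widehat U\|\|\widehat V\|\le\frac12\mathcal D\|\widehat U\|^2+288\|\widehat V\|^2$. Since $\int\|\widehat V\|^2\le C_g^2L$, Inequality (9) gives $\int\mathcal D\|\widehat U\|^2\le CL$. Moreover,
$$\mathcal D\ge\frac{J^2}2\cdot\frac{\lambda_J^2}{\lambda_J^2+\omega^2}.$$
Applying (8) with $\lambda_J=\eta^{-1/4}$, we conclude that
$$\min_{t\le T}\mathrm{Res}(X_t)\le C/J+C\eta^{1/8}\le C/\log T.$$

If $g=0$, then $V=0$. In that case (5) and (8) with $\lambda=\eta^{-1/2}$ give the bound in Remark 4.4. ∎

### B.4 Proof of Lemma 4.5

We drop the index from $D_t,\tilde D_t,e_t,\bar q_t,u_t$. We write $\mathcal R$ for any term of size $\mathcal O(1/t+\mathcal E_t/\beta_t)$. By (3),
$$u=e+\sigma q_t=\sigma\bar q+\kappa e,\qquad\beta_t(\breve y_{t+1}-\breve y_t)=\mathcal AD-e-\tau u+\mathcal O(1/t).$$

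First, put $\Delta=\breve y_{t+1}-\breve y_t$. Weak convexity gives
$$h(\breve y_{t+1})-h(\breve y_t)\le\langle w_{t+1},\Delta\rangle+\tfrac{W_h}2\|\Delta\|^2,\qquad0\le\langle u,\Delta\rangle+W_h\|\Delta\|^2 .$$
Adding $2\theta\tau$ times the second inequality to the first yields
$$\beta_t[h(\breve y_{t+1})-h(\breve y_t)]\le\langle w_{t+1}+2\theta\tau u,\ \mathcal AD-e-\tau u\rangle+\mathcal R.\tag{10}$$

Second, we have
$$\begin{aligned}\beta_t[(f-g)(X_{t+1})-(f-g)(X_t)]&\overset{①}{\le}\langle\nabla f(X_t)-V_t,D\rangle+\mathcal R\\&\overset{②}{\le}-\theta\bar A^2\|D\|^2-\langle w_{t+1}-e,\mathcal AD\rangle+\mathcal R.\end{aligned}\tag{11}$$
Step ① uses (A-i) and (A-ii). Step ② uses (4), the identity $w_t+\sigma q_t=w_{t+1}-e$, the bound $1/(\eta_t\beta_t)\ge\theta\bar A^2$, and $|\langle N_t,D\rangle|\le C\|D\|^2/\beta_t$ from (2).

Third, the increment of $\frac\tau2\|w_t\|^2+\langle w_t,q_t\rangle$ from $t$ to $t+1$ equals
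$$\langle w_{t+1},e+\tau u\rangle-\tfrac\tau2\|u\|^2+\langle u,q_t\rangle.\tag{12}$$

When (10), (11) and (12) are added, $w_{t+1}$ cancels. The terms containing $D$ satisfy
$$-\theta\bar A^2\|D\|^2+\langle e+2\theta\tau u,\mathcal AD\rangle\le-\theta\bar A^2\|\tilde D\|^2+\frac{\|e+2\theta\tau u\|^2}{4\theta}.$$
The sum is therefore at most $-\theta\bar A^2\|\tilde D\|^2+\mathcal Q+\mathcal R$, where
$$\mathcal Q=\frac{\|e\|^2}{4\theta}-(2\theta-1)\tau\langle u,e\rangle-\frac\Gamma\sigma\|u\|^2+\langle u,q_t\rangle .$$
Substitute $u=\sigma\bar q+\kappa e$ and $q_t=\bar q-e/2$. For a constant $a'$, we obtain
$$\mathcal Q=-\sigma(\Gamma-1)\|\bar q\|^2-a\|e\|^2+a'\langle\bar q,e\rangle,\qquad a=\kappa\big[\tfrac12+(2\theta-1)\tau\big]+\frac{\Gamma\kappa^2}\sigma-\frac1{4\theta}.$$
The cross term equals $\frac{a'}2(\|q_{t+1}\|^2-\|q_t\|^2)$ and is accounted for in $\Psi_t$. Replacing $1/\beta_t$ by $1/\beta_{t-1}$ in front of the bounded bracket in $\Psi_t$ changes $\beta_t\Psi_t$ by $\mathcal O(1/t)$. This proves (6).

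It remains to check that $a>0$. From $\Gamma\ge1$ we get $\theta\tau(1+2\theta\tau)\ge2\theta/\sigma>1$, and hence $(2\theta-1)\tau\ge\theta\tau>\frac12$. Therefore $a>\kappa-\frac1{4\theta}\ge0$. ∎

### B.5 Proof of Theorem 4.6

By Lemma 3.1, $\mathcal E_t$ and the oscillation of $\Psi_t$ are at most $C$. Also $\sum_t1/(t\beta_t)<\infty$.

**Part (a).** The linear map $(D_t,\bar q_t,e_t)\mapsto(\tilde D_t,\bar q_t,e_t)$ has a bounded inverse. For $\Gamma>1$, the three negative terms in (6) thus sum to at most $-c\,\mathcal E_t$. They absorb $C\mathcal E_t/\beta_t$ after a bounded number of iterations. Dividing (6) by $\beta_t$ and summing gives $\sum_t\mathcal E_t/\beta_t\le C$.

By (2), (3), (4) and $z_t-w_t=(\sigma-1)q_t$,
$$\mathrm{Crit}(X_t,\breve y_t,z_t)\le C\big(\sqrt{\mathcal E_t}+1/\beta_t\big).$$
The Cauchy–Schwarz inequality gives $\frac1T\sum_{t\le T}\sqrt{\mathcal E_t}\le C\sqrt{\beta_T/T}$, and $\frac1T\sum_{t\le T}1/\beta_t\le CT^{-p}$.

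**Part (b).** Now (6) gives $\sum_{t=t_0}^T\|\tilde D_t\|^2/\beta_t\le C(1+T\eta^2)$. By the Cauchy–Schwarz inequality, the mean of $\|\tilde D_{t(s)}\|$ over $[0,L]$ is at most $C(T^{(p-1)/2}+\eta^{1/2})$.

The vector $e_t+2\theta\tau u_t$ is the increment of the bounded sequence $q_t+2\theta\tau w_t$. Summation by parts gives
$$X_l-X_k=\sum_{t=k}^{l-1}\tilde D_t/\beta_t+\mathcal O(\eta)\qquad(t_0\le k\le l\le T).$$
With Lemma 4.1(a), this implies
$$\|U_\rho(s)\|\le\frac C\rho\int_s^{s+\rho}\|\tilde D_{t(s')}\|\,ds'+\frac{C\eta}\rho .$$
Average over $s\in[0,L-\rho]$, take $\rho=\eta^{2/3}$, and apply Lemma 4.1(b). ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

Since the gaps are positive, piece $l$ is the only active piece of $h$ at $\breve y_l$ and of $g$ at $x_l$. Hence $\partial h(\breve y_l)=\{w_l\}$ and $\partial g(x_l)=\{v_l\}$. By Lemma 3.1(a), it remains to check S1.

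For $\chi=0$, the last line of (7) says that the point being projected is $x_{t+1}$. This point already lies on the sphere.

For $\chi=1$, put $l=t+1$. Then (7) gives $v_l=z_t+\beta_t(x_l-y_t)$. Up to a constant, the objective in S1 is
$$\min_k\Big\{-g_k-\langle v_k,x-x_k\rangle+\langle v_l,x-x_l\rangle+\tfrac{\beta_t}2\|x-x_l\|^2\Big\}.$$
For $k\ne l$, the $k$-th term has minimum $-g_l+\mathsf G_{kl}>-g_l$ over the whole space. The $l$-th term attains its minimum $-g_l$ only at $x_l$. So $x_l$ is the unique global minimizer. ∎

### C.2 Proof of Lemma 5.2

**Step 1: two parameters.** We claim that there are $\varrho>0$ and $\varphi\in\mathbb R$ with
$$2|\varphi+\varrho/\sigma|<1-\tau\varrho,\qquad2|\varphi+1-\chi+\theta/\varrho|<1-\chi\varrho.\tag{13}$$
For $\chi=1$, take $\varrho=0.9$ and $\varphi=-1/\varrho$.

For $\chi=0$, put $d(\varrho)=1+\theta/\varrho-\varrho/\sigma$. The two intervals for $\varphi$ in (13) meet if $\tau\varrho<1$ and $|d(\varrho)|<1-\tau\varrho/2$. The function $d$ decreases from $+\infty$ to $-\infty$. If its zero satisfies $\tau\varrho<1$, we take that zero. Otherwise $\tau>0$ and
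$$0\le d(1/\tau)=\frac12+\frac{\Gamma-1}{\sigma\tau}<\frac12 .$$
Then any $\varrho$ slightly below $1/\tau$ works.

**Step 2: a slowly turning curve.** Let $\delta\in(0,0.02]$, to be fixed in Step 3. For frequencies $\omega_1,\dots,\omega_Q\in[\delta,2\delta]$, define
$$E(s)=Q^{-1/2}(e^{i\omega_1s},\dots,e^{i\omega_Qs}),\qquad\psi(s)=1-\langle E(s),E(0)\rangle=\frac1Q\sum_{\iota=1}^Q(1-\cos\omega_\iota s).$$
Draw the frequencies independently and uniformly. If $\delta|j|\ge1$, then $\mathbb E\cos(\omega_1j)\le2\sin\frac12<0.96$. By Hoeffding's inequality and a union bound, some choice with $Q=\mathcal O(\log T)$ has $\psi(j)\ge0.02$ for all integers $j$ with $1/\delta\le|j|\le T$. For these $j$ we also have $|\psi'(j)|\le2\delta\le2\psi(j)$.

For $\delta|j|\le1$ we use $1-\cos x\ge x^2/3$ and $0\le x\sin x\le2(1-\cos x)$, both valid for $|x|\le2$. Altogether, for all integers $j$ with $1\le|j|\le T$,
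$$\psi(j)\ge0.02\min\{1,\delta^2j^2\},\qquad|\psi'(j)|\le2\psi(j).\tag{14}$$
For $a$ in a bounded set, $|\psi''(j+a)-\psi''(a)|\le C\delta^2\min\{1,\delta^2j^2\}$. Taylor's formula in $a$ therefore gives
$$\psi(j+a)-\psi(a)=\psi(j)+a\psi'(j)+\mathcal O(\delta^2)\psi(j),\tag{15}$$
with a constant independent of $\delta$, $j$ and $T$.

**Step 3: unit penalties.** Define the signal
$$x_t=E(t)/\beta_t,\quad z_t=\varrho E(t+\varphi+1-1/\sigma),\quad h_t=\langle w_t,\breve y_t\rangle,\quad g_t=\langle v_t,x_t\rangle .$$
Its gaps are
$$\mathsf H_{kl}=\langle w_l-w_k,\breve y_l\rangle,\qquad\mathsf G_{kl}=\langle v_l-v_k,x_l\rangle-\frac{\chi\|v_k-v_l\|^2}{2\beta_{l-1}}.\tag{16}$$

Suppose first that $\beta_t\equiv1$. Each sequence in (7) then has the form $A_t=\sum_\iota c_\iota E(t+a_\iota)$, with finitely many real $c_\iota,a_\iota$ that do not depend on $\delta$. Call $(A,A')=(\sum c_\iota,\sum c_\iota a_\iota)$ its moments. For two such sequences and $j=k-l$, (15) and (14) give
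$$\begin{aligned}\langle A_l-A_k,B_l\rangle&=AB\,\psi(j)+(A'B-AB')\psi'(j)+\mathcal O(\delta^2)\psi(j)\\&\ge\big(AB-2|A'B-AB'|-C\delta^2\big)\psi(j).\end{aligned}\tag{17}$$
By (7), the moments are as follows.

| Sequence | Moments |
|---|---|
| $x_t$ | $(1,\ 0)$ |
| $w_t$ | $(\varrho,\ \varrho\varphi)$ |
| $\breve y_t$ | $(1-\tau\varrho,\ -\varrho/\sigma-\tau\varrho\varphi)$ |
| $v_t$ | $(\varrho,\ \varrho(\varphi+1-\chi)+\theta)$ |
| $v_t-z_t$ | $(0,\ \theta+\varrho(1/\sigma-\chi))$ |

Since $\|v_t\|$ is constant, $\frac12\|v_k-v_l\|^2=\langle v_l-v_k,v_l\rangle$. Hence $\mathsf G_{kl}=\langle v_l-v_k,x_l-\chi v_l\rangle$. Applying (17) to both gaps,
$$\begin{aligned}\mathsf H_{kl}&\ge\varrho\big(1-\tau\varrho-2|\varphi+\varrho/\sigma|-C\delta^2\big)\psi(j),\\ \mathsf G_{kl}&\ge\varrho\big(1-\chi\varrho-2|\varphi+1-\chi+\theta/\varrho|-C\delta^2\big)\psi(j).\end{aligned}$$
The second moment of $v_t-z_t$ is at least $1$, and $\|E'\|\ge\delta$. So $\|v_t-z_t\|\ge\delta-C\delta^2$.

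By (13) and (14), we can now fix $\delta$ so that both gaps and $\|v_t-z_t\|$ are at least a constant $c_1>0$.

**Step 4: the actual penalties.** The vectors $z_t$ and $w_t$ are unchanged. The vectors $v_t$, $\beta_tx_t$ and $\beta_t\breve y_t$ differ from their values in Step 3 by $\mathcal O(1/(1+t))$. By (16), all gaps are $\mathcal O(1/\beta_0)$. Moreover, there is a constant $t_*$ such that both gaps are at least $c_1/(2\beta_l)$ for $k,l\ge t_*$, and $\|v_t-z_t\|\ge c_1/2$ for $t\ge t_*$.

Finally, put $c_0=c_1/4$ and subtract $c_0/\beta_t$ from both $h_t$ and $g_t$. This adds $c_0(1/\beta_k-1/\beta_l)$ to each gap, which yields (b) and preserves (a). ∎

### C.3 Proof of Lemma 5.3

Let $J=\lceil4\log_2T\rceil$ and $\alpha_j=\min\{1,2^{-j}\}$. Define
$$\gamma(s)=\Big(e^{is},\ J^{-1/2}(\alpha_je^{i2^js})_{|j|\le J}\Big),\qquad\nu(s)=\Big(0,\ J^{-1/2}(e^{i2^js})_{|j|\le J}\Big).$$
The norms $\|\gamma\|$, $\|\gamma'\|$ and $\|\nu\|$ are constant and at most $2$. Moreover,
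$$\langle\nu(s),\gamma(s)-\gamma(s+a)\rangle=\Pi(a)\triangleq\frac1J\sum_{|j|\le J}\alpha_j(1-\cos2^ja),$$
and $\Pi$ is $3$-Lipschitz. If $2^{-J}\le|a|\le2^J$, some index $j$ has $1\le2^j|a|\le2$. That single term gives
$$\Pi(a)\ge\frac{\min\{1,|a|\}}{6J}.\tag{18}$$

For a constant $\zeta\in(0,1]$ to be chosen, set
$$\varepsilon=\frac\zeta{54\theta J},\qquad x_t=\gamma(s_t),\qquad z_t=\zeta\nu(s_t),\qquad h_t=g_t=0 .$$
Then (a) and (b) hold. In fact $\|w_t\|+\|v_t\|\le C\zeta$ and $\|\breve y_t-x_t\|\le C\zeta/\beta_t$, with $C$ independent of $\zeta$. Hence
$$\mathsf H_{kl}\ge\langle w_k,x_k-x_l\rangle-C\zeta^2b_{kl},\qquad\mathsf G_{kl}\ge\langle v_k,x_k-x_l\rangle-C\zeta^2b_{kl}.$$

By (7), $w_k$ is a combination of $z_k,z_{k-1},z_{k-2}$ with bounded coefficients that sum to one. The same holds for $v_k$, up to a vector of norm at most $2\theta\varepsilon$. For $t\in\{k,k-1,k-2\}$,
$$\langle z_t,x_k-x_l\rangle=\zeta\big[\Pi(s_l-s_t)-\Pi(s_k-s_t)\big]=\zeta\,\Pi(s_l-s_k)+\mathcal O(\zeta^2/\beta_k).$$
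We also have $\|x_k-x_l\|\le4\min\{1,|s_k-s_l|\}$.

For $t\le T$ we have $1\le\beta_t\le T(1+\xi T)$. For large $T$ it follows that $T^{-4}\le|s_k-s_l|\le T$, so (18) applies. Both gaps are therefore at least
$$\Big(\frac\zeta{6J}-8\theta\varepsilon\Big)\min\{1,|s_k-s_l|\}-C\zeta^2b_{kl}.$$
The first coefficient equals $\theta\varepsilon\ge\varepsilon$. Choosing $\zeta$ with $C\zeta^2\le c_0/2$ gives (c). ∎

### C.4 Proof of Lemma 5.4

It suffices to treat $\beta_0=1$. The general case follows by dividing $x_t$, $h_t$ and $g_t$ by $\beta_0$.

**Step 1: monotone sequences.** Let $z_t=\Lambda^{-t}$ for $t\le t_*$, and $z_t=0$ afterwards. Put $a_t=x_t-\chi v_t/\beta_{t-1}$. The constants in $\mathcal O(\cdot)$ below do not depend on $\Lambda\ge2$.

For $\chi=0$, take $x_t=-z_t$. Then
$$w_t=\Big(1-\frac1\sigma\Big)z_{t-1}+\frac{z_t}\sigma,\quad\breve y_t=\frac{1-\tau(\sigma-1)}{\sigma\beta_{t-1}}z_{t-1}+\mathcal O(z_t),\quad v_t=-\frac{\beta_t}{\sigma\beta_{t-1}}z_{t-1}+\mathcal O(z_t).$$
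Here $1-\tau(\sigma-1)>0$, because $\Gamma<1$ forces $\tau<1$.

For $\chi=1$, choose $x_t$ so that $y_t=z_t/(2\beta_t)$. Then
$$w_t=z_t,\qquad\breve y_t=\frac{z_t}{2\beta_t},\qquad v_t=-\frac{z_{t-1}}2+\mathcal O(z_t),\qquad a_t=-\frac{z_{t-1}}{2\beta_{t-1}}.$$

In both cases, fix $\Lambda$ large. The sequences $w_t,\breve y_t,-v_t,-a_t$ are then positive for $0\le t\le t_*$. They decrease strictly until they reach zero, where they remain. In particular $z_t-v_t\ge c$ for $0\le t\le t_*$.

**Step 2: function values.** Each gap has the form $[\Phi(l,l)-c_l]-[\Phi(k,l)-c_k]$. For $\mathsf H$ and $\mathsf G$ respectively, we take
$$\begin{aligned}\Phi(k,l)&=w_k\breve y_l,&c_k&=w_k\breve y_k-h_k;\\ \Phi(k,l)&=v_kx_l+\frac{\chi(v_k-v_l)^2}{2\beta_{l-1}},&c_k&=v_kx_k-g_k .\end{aligned}$$
Choosing the $c_k$ is the same as choosing the $h_k$ or the $g_k$. The increment $\Delta_j(l)=\Phi(j+1,l)-\Phi(j,l)$ equals, respectively,
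$$(w_{j+1}-w_j)\,\breve y_l\qquad\text{or}\qquad(v_{j+1}-v_j)\Big[a_l+\frac{\chi(v_j+v_{j+1})}{2\beta_{l-1}}\Big].$$
By Step 1 and the monotonicity of $\beta_t$, it is nondecreasing in $l$. Also $\Delta_j(j+1)-\Delta_j(j)\ge c$ for $j\le t_*$.

Set $c_{j+1}-c_j=\frac12[\Delta_j(j)+\Delta_j(j+1)]$. Then $k\mapsto\Phi(k,l)-c_k$ is nondecreasing up to $k=l$ and nonincreasing afterwards. Its step from $j$ to $j+1$ has size at least $c/2$ when $j\le t_*$. This proves both claims about the gaps. ∎

### C.5 Proof of Theorem 5.5

**Part (a): the instance.** Scale the start-up signal by a large constant, and take the orthogonal sum of the drift, oscillation and start-up signals. We have $b_{kl}\le2/\beta_0$. Lemmas 5.2–5.4 therefore show that, at every pair $k\ne l$, both gaps are at least
$$\varepsilon\min\{1,|s_k-s_l|\}+\tfrac{c_0}2b_{kl}.$$
The vectors $x_t,z_t,w_t,v_t$ are bounded. Moreover, $\|x_t\|^2$ differs by $\mathcal O(\beta_t^{-2})$ from a number that does not depend on $t$.

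Scale this sum by a small constant $\lambda\in(0,1]$. Append the scalar signal
$$x_t^\circ=(1-\lambda^2\|x_t\|^2)^{1/2},\qquad z^\circ_t=h^\circ_t=g^\circ_t=0 .$$
It satisfies $w_t^\circ=0$, $|x_k^\circ-x_l^\circ|\le C\lambda^2b_{kl}$ and $|v_t^\circ|\le C\lambda^2$. Its gaps are thus at least $-C\lambda^4b_{kl}$.

From now on, $x_t,z_t,w_t,v_t$ refer to the resulting signal. It has dimension $\mathcal O(\log T)$, and $\|x_t\|=1$. For small $\lambda$, we have $\|z_t\|,\|w_t\|,\|v_t\|\le C\lambda\le1$ and
$$\mathsf H_{kl},\ \mathsf G_{kl}\ \ge\ \lambda^2\varepsilon\min\{1,|s_k-s_l|\}>0.\tag{19}$$
Lemma 5.1 provides convex, piecewise linear, $1$-Lipschitz functions $g$ and $h$ for which $X_t=x_t$.

**Part (b): the bound on Res.** Put $\epsilon=\lambda^2\varepsilon/8$. Suppose that, for some $l\le T$, a unit vector $x$ and vectors $y,z$ satisfy
$$\|x-x_l\|+\mathrm{Crit}(x,y,z)<\epsilon .$$
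If piece $k\neq l$ of $g$ is active at $x$, then $\mathsf G_{kl}\le2\|x-x_l\|\le2\epsilon$. By (19), every active piece $k$ therefore has $|s_k-s_l|\le\frac14$.

Let $\Omega$ multiply the first complex coordinate by $i$ and set all other coordinates to zero. The vector $\Omega x$ is tangent at $x$ and has norm at most one. It is orthogonal to every $w_k$, and hence to every subgradient of $h$. It follows that
$$\mathrm{Crit}(x,y,z)\ge\min_{v\in\partial g(x)}\langle v,\Omega x\rangle .$$

The first coordinate of $v_k$ is $\lambda\theta\varepsilon$ times the average of $ie^{is}$ over $[s_{k-\chi},s_{k-\chi+1}]$. For an active $k$, this interval lies within $\frac12$ of $s_l$. Thus
$$\langle v_k,\Omega x\rangle\ge\lambda\theta\varepsilon\big(\lambda\cos\tfrac12-\epsilon\big)\ge\lambda^2\varepsilon/2 .$$
Since $\partial g(x)$ is the convex hull of the active $v_k$, we get $\mathrm{Crit}(x,y,z)\ge4\epsilon$, a contradiction. Hence $\mathrm{Res}(x_l)\ge\lambda^2\varepsilon/8\ge c/\log T$.

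**Part (c): the bound on Crit.** Let $\pi$ be the projection onto the oscillation and start-up coordinates. Lemmas 5.2 and 5.4 give $\|\pi(z_t-v_t)\|\ge c\lambda$ and $\|\pi x_t\|\le C\lambda$, with constants independent of $\lambda$. Recall that $\partial g(x_t)=\{v_t\}$ and $P_{x_t}\Delta=\Delta-\langle x_t,\Delta\rangle x_t$. For every $y$,
$$\mathrm{Crit}(x_t,y,z_t)\ge\|\pi P_{x_t}(z_t-v_t)\|\ge c\lambda-C\lambda^2 .$$
The right side is a positive constant once $\lambda$ is fixed small enough. ∎
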